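\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\title{\LARGE \bf Exactly convergent supervisory estimation of persistently excited nonlinear systems using at most two state observers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Supervisory observers recover the parameters and the state of a nonlinear system from state observers run at sampled parameter values. The available guarantees leave an error margin, and reducing it calls for more observers and longer waiting times. We remove the margin under the boundedness, observer and excitation assumptions of Chong, Postoyan, Khong and Ne\v{s}i\'c, using a sampling policy that needs none of the constants in those assumptions. Without disturbances, one observer makes both errors tend to zero, uniformly on bounded sets. With a second observer, the errors satisfy an input-to-state stability estimate for small disturbances that keep the plant bounded. Convergence is exponential if the output error energy is at least quadratic in the parameter error. If it is at least of power $2q$, $q>1$, then $n$ parameters are found to accuracy $\varepsilon$ in time $O(\varepsilon^{-n(q-1)})$ in the absence of disturbances. For such $q$, no deterministic supervisor that treats the observers as black boxes uses a smaller order of samples in the worst case.
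\end{abstract}

\section{Introduction}
Joint estimation of parameters and states is difficult when the parameters enter the model nonlinearly. Adaptive observers usually rely on a special model structure. Moving horizon estimators apply to general models \cite{schiller}, but solve nonlinear programmes on line. Multiple-model schemes, which are related to supervisory control \cite[Chapter 6]{liberzon}, only ask for a state observer that would work if the parameters were known. Chong, Ne\v{s}i\'c, Postoyan and Kuhlmann \cite{chong15} developed this idea for nonlinear systems under the name \emph{supervisory observer}.

The static and zoom-in sampling policies of \cite{chong15} reach a prescribed margin if the number of observers is large enough. Chong, Postoyan, Khong and Ne\v{s}i\'c \cite{chong17}, whose work is the closest to ours, let the DIRECT algorithm \cite{jones} generate the samples. Their Theorem 1 bounds the final errors by a class $\mathcal K_\infty$ function of a resolution $d^\star$ plus a margin $\eta$. The sampling interval must exceed a threshold that depends on $\eta$, on the excitation and on the size of the initial conditions. With $n$ parameters, the number of iterations is of order $(d^\star)^{-n}$, and each iteration enlarges the bank. Later work treats slowly varying parameters \cite{cuevas} and noisy discrete-time systems \cite{meijer}. These results also have a positive margin and need sufficiently many observers, and the zoom-in rule of \cite{meijer} uses the noise levels.

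In this paper, we replace DIRECT by a policy that tests one sample at a time. The sample moves in small steps along a fixed path, scaled by a number $\delta$, until the monitoring signal is at most $\delta^2$. The path is then recentred and $\delta$ is halved. Under the assumptions of \cite{chong17}, this gives four improvements. First, in the absence of disturbances, the errors converge to zero with a single observer. Second, the two design parameters may take any positive values. Third, we bound the convergence time in terms of the excitation. For quadratic excitation, accuracy $\varepsilon$ is reached in time $O(\ln(1/\varepsilon))$. Fourth, a second observer provides robustness to small disturbances of unknown size, as long as the plant remains bounded. With restarts, the two observers also track slowly varying parameters. We complement these results with lower bounds on the number of samples, the noise gain and the number of observers.

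Several ingredients have precedents. Searching along a prearranged route comes from universal adaptive control \cite{martensson,fu}. Tyukin, Steur, Nijmeijer and van Leeuwen \cite{tyukin} used such a search in an adaptive observer, and obtained asymptotic error bounds for plants that are linear in the unmeasured state. Our path combines geometrically expanding search \cite{baeza} with time sharing among guesses of an unknown constant \cite{levin}. The argument that validates an accepted sample is a nonlinear relative of the invariance of uniform observability under output injection \cite{sastry}. Sums over scales like our time bound are familiar in the optimisation of static Lipschitz functions \cite{munos,bachoc}, and lower bounds by hidden bumps are classical \cite{nemirovski}. What has to be overcome here is that no static cost can be evaluated. Each reading depends on time and on earlier samples, and neither the settling time nor the excitation window is known.

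Sections \ref{sec:prelim} and \ref{sec:prob} contain the notation and the problem. The scheme is defined in Section \ref{sec:scheme} and analysed in Section \ref{sec:conv}. Section \ref{sec:lower} gives the lower bounds, and Section \ref{sec:conc} lists open questions.

\section{Preliminaries}\label{sec:prelim}
We write $\mathbb N=\{0,1,\dots\}$, use $|\cdot|$ for the $\infty$-norm and use $(a,b)$ for the stacked vector. For a signal $w$, let $\|w\|_{[s,t]}:=\sup_{\tau\in[s,t]}|w(\tau)|$ and $\|w\|:=\sup_{\tau\ge0}|w(\tau)|$. Let $\ln^+r:=\ln\max\{1,r\}$. The classes $\mathcal K$ and $\mathcal K_\infty$ have their usual meaning. The componentwise saturation onto $[-1,1]^n$ is denoted by $\Pi$. It satisfies $|\Pi(a)-\Pi(b)|\le|a-b|$.

\section{Problem formulation}\label{sec:prob}
The plant is
\begin{equation}\label{eq:plant}
\dot x=f(x,p^\star,u)+w_x,\qquad y=h(x,p^\star)+w_y,
\end{equation}
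with $x\in\mathbb R^{n_x}$, $u\in\mathbb R^{n_u}$ and $y\in\mathbb R^{n_y}$. The unknown constant $p^\star$ lies in the normalised set $\Theta:=[-1,1]^n$. The map $f$ is locally Lipschitz, $h$ is $C^1$, and the unknown disturbance $w=(w_x,w_y)$ is piecewise continuous. The task is to recover $p^\star$ and $x$ from $u$ and $y$.

The input belongs to a set $\mathcal U$ of piecewise continuous functions that is closed under forward time shifts. Let $\mathcal U_\Delta:=\{u\in\mathcal U:\|u\|\le\Delta\}$. The setting of \cite{chong17} is the case where $w=0$ and $\mathcal U$ contains all piecewise continuous inputs. Assumptions \ref{a1}--\ref{a3} are those of \cite{chong17}, with the several radii used there merged into one. They concern the undisturbed system only, and their constants are uniform in $p^\star\in\Theta$.

\begin{assum}\label{a1}
For each $\Delta>0$ there is $K>0$ such that the solutions of \eqref{eq:plant} with $w=0$, $|x(0)|\le\Delta$ and $u\in\mathcal U_\Delta$ exist for all $t\ge0$ and satisfy $\|x\|\le K$. \hfill$\Box$
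\end{assum}

\section{Supervisory observer with a sweeping sampling policy}\label{sec:scheme}
\subsection{Architecture}
The \emph{test observer} is
\begin{equation}\label{eq:obs}
\dot\xi=\hat f(\xi,p,u,y),\qquad \tilde y=h(\xi,p)-y,
\end{equation}
where $\hat f$ is $C^1$ and $p(t)\in\Theta$ is the current sample. A solution of \eqref{eq:plant}, \eqref{eq:obs} is called \emph{nominal} if $w=0$ and $p$ is constant.

\begin{assum}\label{a2}
There are $a_1,a_2,\lambda_0>0$ and a continuous $\tilde\gamma\ge0$ with $\tilde\gamma(0,\cdot,\cdot)=0$ for which the following holds. For all $p,p^\star\in\Theta$, some $C^1$ function $V$ satisfies $a_1|e|^2\le V(e)\le a_2|e|^2$ and
\begin{multline}\label{eq:lyap}
\nabla V(e)^T\big[\hat f(x+e,p,u,h(x,p^\star))-f(x,p^\star,u)\big]\\
\le-\lambda_0V(e)+\tilde\gamma(p-p^\star,x,u)
\end{multline}
for all $e$, $x$ and $u$. \hfill$\Box$
\end{assum}

\begin{assum}\label{a3}
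For each $R>0$ there are $T_f>0$ and $\alpha\in\mathcal K_\infty$ such that every nominal solution with $|x(0)|\le R$, $|\xi(0)|\le R$ and $u\in\mathcal U_R$ satisfies
\[
\int_{t-T_f}^{t}|\tilde y(\tau)|^2d\tau\ge\alpha(|p-p^\star|),\qquad\forall t\ge T_f.
\]
\hfill$\Box$
\end{assum}

We say that the excitation has \emph{order} $q\ge1$ if, for each $R$, one can take $\alpha(r)=ar^{2q}$ with some $a>0$. Order $1$ is the counterpart of a persistently exciting regressor in linear regression.

Fix any $\lambda>0$ and $T_d>0$. We use the monitoring signal of \cite{chong15}, without resetting it when the sample changes:
\begin{equation}\label{eq:mu}
\dot\mu=-\lambda\mu+|\tilde y|^2,\qquad\mu(0)=0.
\end{equation}
The \emph{output observer} runs at the parameter estimate $\hat p$:
\begin{equation}\label{eq:out}
\dot{\hat x}=\hat f(\hat x,\hat p,u,y),\qquad\hat x(0)=\xi(0).
\end{equation}
The signals $p$ and $\hat p$ change only at the update instants, given by $t_0=0$ and
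\begin{equation}\label{eq:times}
t_{k+1}=t_k+T_d\big(1+\max\{|\xi(t_k)|,|\hat x(t_k)|\}\big).
\end{equation}
Since $V$ may depend on $p$, fast switching could destabilise the observers. The state-dependent factor in \eqref{eq:times} prevents this.

The \emph{single-observer scheme} omits \eqref{eq:out}, drops $\hat x$ from \eqref{eq:times}, and uses $(p,\xi)$ as its estimate.

\subsection{The sweeping sampling policy}\label{sec:policy}
We first define a path $v_0,v_1,\dots$ in $\mathbb R^n$ that depends only on $n$. For integers $0\le m\le l$, consider the grid
\[
2^{-m}\mathbb Z^n\cap[-8^{l-m},8^{l-m}]^n .
\]
Fix a spanning tree of its nearest-neighbour graph and traverse it depth first, starting and ending at $0$. List the points visited, repeating each entry $2^m$ times. This list is \emph{sweep} $(l,m)$. \emph{Round} $l$ is the concatenation of sweeps $(l,0),\dots,(l,l)$, and the path is the concatenation of rounds $0,1,2,\dots$.

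The supervisor stores a centre $c\in\Theta$ and counters $i,j\in\mathbb N$. With $\delta:=2^{-j}$, it operates as follows.
\begin{enumerate}[i.]
\item At $t_0$, take any $c\in\Theta$ and set $i=j=0$.
\item Between updates, use $p=\Pi(c+\delta v_i)$ and $\hat p=c$.
\item At $t_k$, $k\ge1$, test whether $\mu(t_k)\le\delta^2$. If the test succeeds, set $c\leftarrow p$, $j\leftarrow j+1$ and $i\leftarrow0$. If it fails, set $i\leftarrow i+1$.
\end{enumerate}
All supervisor variables are taken right-continuous in time.

\subsection{Covering property of the sampling policy}
The next lemma shows that the path lingers near any target after a number of steps proportional to the volume to be searched. The requested precision affects only the constant of proportionality.

\begin{lem}\label{lem:path}
The path satisfies $v_0=0$, $|v_{i+1}-v_i|\le1$ and $|v_i|\le8i^{1/n}$. Let $m\in\mathbb N$, $B\ge1$, $|z|\le B$ and $\Gamma_m:=5\cdot3^n8^{(m+2)n}$. Then there is an index $i$ such that
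\begin{gather*}
B^n\le i,\qquad i+2^m\le\Gamma_mB^n,\\
v_i=\dots=v_{i+2^m-1},\qquad|v_i-z|\le2^{-m}.
\end{gather*}
\hfill$\Box$
\end{lem}
\begin{proof}
The first two claims hold because each sweep is a closed nearest-neighbour walk from $0$. The grid of sweep $(l,m)$ has $(2\cdot8^l4^{-m}+1)^n\le3^n8^{ln}4^{-m}$ points, so the sweep has at most $2\cdot3^n8^{ln}2^{-m}$ entries. By summation, rounds $0,\dots,l$ together have at most $5\cdot3^n8^{ln}$ entries.

Sweep $(l,0)$ has at least $8^{ln}$ entries. Hence an index $i$ in round $l\ge1$ satisfies $i\ge8^{(l-1)n}$, and $|v_i|\le8^l\le8i^{1/n}$. In round $0$, the bound follows from $v_0=0$ and $|v_i|\le1$.

Finally, let $l=m+1+\lceil\log_8B\rceil$. The cube of sweep $(l,m)$ contains $z$, so this sweep includes $2^m$ consecutive copies of a point within $2^{-m}$ of $z$. The bounds on their position follow from $8^{l-1}\ge B$ and $8^l\le8^{m+2}B$.
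\end{proof}

In particular, $p$ does not jump at a successful test, and it jumps by at most $\delta$ at a failed test.

\section{Convergence guarantees}\label{sec:conv}
\subsection{Main result}
Denote the errors of the two observers by
\begin{align*}
E(t)&:=|\hat p(t)-p^\star|+|\hat x(t)-x(t)|,\\
E_1(t)&:=|p(t)-p^\star|+|\xi(t)-x(t)|.
\end{align*}

\begin{thm}\label{thm:main}
Consider \eqref{eq:plant}, \eqref{eq:obs}, \eqref{eq:mu}--\eqref{eq:times} and the policy of Section \ref{sec:policy}, under Assumptions \ref{a1}--\ref{a3} and with arbitrary $\lambda,T_d>0$. For every $\Delta>0$ there are $R\ge\Delta$, $\bar w>0$ and $C\ge1$ with the following property. Take $\alpha$ from Assumption \ref{a3} for the radius $R$, and define
\begin{align*}
\omega(s)&:=\max\{s,\alpha^{-1}(s^2)\},\\
T^\star_J&:=C\sum_{j=0}^{J-1}\big(2^j\omega(C2^{-j})\big)^n,\qquad J\in\mathbb N.
\end{align*}
Suppose that
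\begin{equation}\label{eq:adm}
u\in\mathcal U_\Delta,\quad|\xi(0)|\le\Delta,\quad\|x\|\le\Delta,\quad\|w\|\le\bar w .
\end{equation}
Then the observer states are bounded by $R$, and the following hold for all $J\in\mathbb N$ and $t\ge T_J^\star$.
\begin{enumerate}[(i)]
\item With two observers,
\[
E(t)\le C\omega\Big(C\max\big\{\min\{E(0),2^{-J}\},\|w\|_{[0,t]}\big\}\Big).
\]
\item If $w=0$, the single-observer scheme satisfies
\[
E_1(t)\le C\big(\omega(C2^{-J})+J2^{-J}\big).
\]
\end{enumerate}
The numbers $R,\bar w,C$ depend only on $n,\lambda,T_d,\Delta$, the data in Assumptions \ref{a1}--\ref{a3}, and bounds and Lipschitz constants of $f,\hat f,h$ on bounded sets. \hfill$\Box$
\end{thm}

When $w_x=0$, Assumption \ref{a1} turns a bound on $x(0)$ and $u$ into the bound on $\|x\|$ in \eqref{eq:adm}. In the setting of \cite[Theorem 1]{chong17}, both schemes therefore converge to zero error, uniformly on bounded sets of initial conditions and inputs. Neither $J$ nor $\Delta$ enters the algorithm, so one run achieves every accuracy.

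\begin{cor}\label{cor:rate}
Suppose in addition that the excitation has order $q$. Then there are $\bar C,\bar\rho>0$ such that, under \eqref{eq:adm} and for all $t\ge0$,
\[
E(t)\le\bar C\big(\beta_q(t)+\|w\|_{[0,t]}^{1/q}\big),
\]
where $\beta_1(t)=e^{-\bar\rho t}$ and $\beta_q(t)=(1+t)^{-1/(n(q-1))}$ for $q>1$. If $w=0$, the single-observer scheme satisfies $E_1(t)\le\bar C\beta_q(t)$. \hfill$\Box$
\end{cor}
\begin{proof}
On bounded sets, $\omega(s)=O(s^{1/q})$. Thus, for some $C'$, we have $T_J^\star\le C'J$ if $q=1$, and $T_J^\star\le C'(2^{Jn(q-1)/q}-1)$ if $q>1$. Apply Theorem \ref{thm:main} with the largest $J$ for which this upper bound is at most $t$. The term $J2^{-J}$ is $O(2^{-J/2})$ in the first case and $O(2^{-J/q})$ in the second.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
We show in turn that the observers stay bounded, that their gain is linear, that accepted samples are accurate, and that a sample is accepted soon enough. Throughout, $\Delta$ is fixed and \eqref{eq:adm} holds. The symbol $C'$ denotes constants that may change between occurrences and depend only on the quantities listed in the theorem. Statements about $\hat x$ are to be omitted for the single-observer scheme.

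Let $(x^\circ,\xi^\circ)$ be a nominal solution that starts at a time $s$ with $|x^\circ(s)|\le\Delta$. Since $\mathcal U$ is shift invariant, Assumption \ref{a1} gives $|x^\circ|\le K$. Integrating \eqref{eq:lyap} gives
\begin{equation}\label{eq:nom}
|\xi^\circ(t)-x^\circ(t)|\le\kappa e^{-\lambda_0(t-s)/2}|\xi^\circ(s)-x^\circ(s)|+g.
\end{equation}
Here $\kappa=\sqrt{a_2/a_1}$, and $a_1\lambda_0g^2$ is the maximum of $\tilde\gamma(p-p^\star,x,u)$ over $p,p^\star\in\Theta$, $|x|\le K$ and $|u|\le\Delta$. If the observer parameter equals $p^\star$, the term $g$ can be dropped.

\begin{lem}\label{lem:bound}
There are $R\ge\Delta$, $\bar T>0$ and $\bar w\in(0,1]$ such that $\|\xi\|\le R$, $\|\hat x\|\le R$ and $T_d\le t_{k+1}-t_k\le\bar T$. This holds whatever values in $\Theta$ are assigned to $p$ and $\hat p$ at the update instants. \hfill$\Box$
\end{lem}
\begin{proof}
Set
\begin{align*}
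R_1&:=1+\Delta+K+g+\kappa\sup_{r\ge0}e^{-\lambda_0T_d(1+r)/2}(r+\Delta),\\
R&:=1+K+g+\kappa(R_1+\Delta),\qquad\bar T:=T_d(1+R_1).
\end{align*}
Suppose that $|\xi(t_k)|,|\hat x(t_k)|\le R_1$, which is true for $k=0$. Then $t_{k+1}-t_k\le\bar T$. Consider the nominal solution with parameter $p(t_k)$ that starts from $(x(t_k),\xi(t_k))$. By \eqref{eq:nom} and \eqref{eq:times}, $|\xi^\circ|\le R-1$ on $[t_k,t_{k+1}]$ and $|\xi^\circ(t_{k+1})|\le R_1-1$.

If $\|w\|\le1$, then as long as $|\xi|\le R$ on this interval, all arguments of $f,\hat f,h$ lie in a fixed compact set. Gronwall's inequality gives $|\xi-\xi^\circ|\le C'\|w\|_{[t_k,t_{k+1}]}$. Choose $\bar w\le1$ with $C'\bar w\le1/2$. Then $|\xi|$ cannot reach $R$, and $|\xi(t_{k+1})|\le R_1$. The same argument applies to $\hat x$, and induction completes the proof.
\end{proof}

From here on, the smallness of $w$ plays no further role. We use only the conclusions of Lemma \ref{lem:bound} and some fixed bound on $w$.

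Let $\bar p\in\Theta$, and let $(x^\circ,\xi^\circ)$ be the nominal solution with parameter $\bar p$ that starts from $(x(s),\xi(s))$ at time $s$. By \eqref{eq:nom} and Lemma \ref{lem:bound}, the nominal and actual solutions stay in a fixed compact set. For each $T>0$, Gronwall's inequality thus provides a constant $C_T$ such that, for $t\in(s,s+T]$,
\begin{multline}\label{eq:comp}
|x(t)-x^\circ(t)|+|\xi(t)-\xi^\circ(t)|\\
\le C_T\sup_{\tau\in[s,t)}\big(|p(\tau)-\bar p|+|w(\tau)|\big).
\end{multline}

\begin{lem}\label{lem:gain}
Let $Z:=|\xi-x|+\sqrt\mu$ and $\chi:=|p-p^\star|+|w|$. There are $C_1\ge1$ and $\rho>0$ such that, for $0\le s<t$,
\[
Z(t)\le C_1\Big(e^{-\rho(t-s)}Z(s)+\sup_{\tau\in[s,t)}e^{-\rho(t-\tau)}\chi(\tau)\Big).
\]
The same holds with $|\hat x-x|$ in place of $Z$ and $\hat p$ in place of $p$. \hfill$\Box$
\end{lem}
\begin{proof}
Write $\tilde x=\xi-x$. Choose $T$ with $\kappa e^{-\lambda_0T/2}=1/4$, and let $\rho=\min\{(\ln2)/T,\lambda/4\}$. By \eqref{eq:nom} and \eqref{eq:comp} with $\bar p=p^\star$, for $t\in(s,s+T]$,
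\[
|\tilde x(t)|\le\kappa e^{-\lambda_0(t-s)/2}|\tilde x(s)|+C_T\sup_{[s,t)}\chi .
\]
Iterate this over intervals of length $T$. Each full interval contracts by $1/4$, while $e^{\rho T}\le2$. Summing a geometric series gives $|\tilde x(t)|\le C'D(t)$ for all $t>s$, where
\[
D(t):=e^{-\rho(t-s)}|\tilde x(s)|+\sup_{\tau\in[s,t)}e^{-\rho(t-\tau)}\chi(\tau).
\]
The same argument proves the claim for $\hat x$. For $\tau\in[s,t)$, the Lipschitz continuity of $h$ yields
\[
|\tilde y(\tau)|\le C'\big(|\tilde x(\tau)|+\chi(\tau)\big)\le C'e^{\rho(t-\tau)}D(t).
\]
Hence $\mu(t)\le e^{-\lambda(t-s)}\mu(s)+C'D(t)^2/(\lambda-2\rho)$. Taking square roots gives the claim for $Z$.
\end{proof}

A sample may be held for much less than the excitation window $T_f$. A successful test is nevertheless informative, because the sample has moved by only $O(\delta)$ during that window.

\begin{lem}\label{lem:sound}
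There is $C_2\ge2$ such that, for all $t\ge0$,
\[
|c(t)-p^\star|\le\omega\big(C_2\max\{\delta(t),\|w\|_{[0,t]}\}\big).
\]
\hfill$\Box$
\end{lem}
\begin{proof}
A closed interval of length $T_f$ contains at most $N_f:=\lceil T_f/T_d\rceil+1$ update instants. If no test in $[T_f,t]$ has succeeded, then $\delta(t)\ge2^{-N_f}$. In that case the claim holds for $C_2\ge2^{N_f+1}$, since $|c-p^\star|\le2$ and $\omega(s)\ge s$.

Otherwise, let $t_k\in[T_f,t]$ be the time of the latest success, and let $I=[t_k-T_f,t_k]$. Then $c(t)=p(t_k)$ and $\mu(t_k)\le4\delta(t)^2$. On $I$ we have $\delta\le2^{N_f}\delta(t)$, and therefore $|p-c(t)|\le N_f2^{N_f}\delta(t)$.

Let $\tilde y^\circ$ be the output error of the nominal solution with parameter $c(t)$ that starts from the actual states at time $t_k-T_f$. By \eqref{eq:comp}, $|\tilde y-\tilde y^\circ|\le C'(\delta(t)+\|w\|_{[0,t]})$ on $I$. Moreover, $\int_I|\tilde y|^2\le e^{\lambda T_f}\mu(t_k)$. Assumption \ref{a3} with radius $R$ applies to the nominal solution, so Minkowski's inequality gives
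\begin{align*}
\alpha(|c(t)-p^\star|)^{1/2}&\le\Big(\int_I|\tilde y^\circ|^2\Big)^{1/2}\\
&\le2e^{\lambda T_f/2}\delta(t)+C'\big(\delta(t)+\|w\|_{[0,t]}\big).
\end{align*}
The claim follows from the definition of $\omega$.
\end{proof}

Call the period during which $\delta=\delta_j:=2^{-j}$ \emph{stage} $j$. Its tests are those made with threshold $\delta_j^2$. Let $s_j$ be its starting time and $c_j$ its centre. Define $b:=\rho T_d$ and
\[
r_j:=\omega(C_2\delta_j),\quad A_j:=\Big(\frac{r_j}{\delta_j}\Big)^n,\quad L_j:=\ln^+\frac{Z(s_j)}{\delta_j}.
\]
The number $A_j\ge1$ measures the volume to be searched, and $L_j$ measures the transient inherited from earlier stages.

\begin{lem}\label{lem:stage}
There are $\theta\in(0,1]$ and $C_3\ge1$ with the following property. Suppose that stage $j$ has begun by time $t$ and that $\|w\|_{[0,t]}\le\theta\delta_j$. Then the number $N_j$ of its tests up to time $t$ satisfies
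\begin{equation}\label{eq:N}
N_j\le C_3(A_j+L_j).
\end{equation}
If the stage has ended by time $t$, then also
\begin{equation}\label{eq:L}
L_{j+1}\le\max\{L_j-bN_j,0\}+C_3A_j .
\end{equation}
\hfill$\Box$
\end{lem}
\begin{proof}
Let $\tau_0=s_j$, and let $\tau_1<\dots<\tau_{N_j}$ be the test times. For $l<i\le N_j$ and $\tau\in[\tau_l,\tau_{l+1})$, we have $\tau_i-\tau\ge(i-l-1)T_d$ and
\[
|p(\tau)-p^\star|\le|p(\tau_i)-p^\star|+(i-l)\delta_j .
\]
Since $|w|\le\delta_j$ and $\sup_{k\ge1}ke^{-b(k-1)}<\infty$, Lemma \ref{lem:gain} gives
\begin{equation}\label{eq:lag}
Z(\tau_i)\le C_0\big(e^{L_j-bi}\delta_j+|p(\tau_i)-p^\star|+\delta_j\big)
\end{equation}
for $0\le i\le N_j$, with $C_0\ge1$ independent of $j$ and $\theta$. Fix $m\in\mathbb N$ so large that
\[
C_1\big(3C_0e^{-b2^m}+2^{1-m}\big)\le1,
\]
and set $\theta=2^{-m}$.

Let $z=(p^\star-c_j)/\delta_j$ and $B=(A_j+L_j/b)^{1/n}$. Lemma \ref{lem:sound} gives $|z|\le B$. Take the index $i$ from Lemma \ref{lem:path}, and suppose that $N_j>i+2^m$. Then the first $i+2^m$ tests of the stage fail. On $[\tau_i,\tau_{i+2^m})$ we thus have $p=\Pi(c_j+\delta_jv_i)$. As $\Pi(p^\star)=p^\star$, it follows that $|p-p^\star|\le2^{-m}\delta_j$ on this interval.

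Since $bi\ge bB^n\ge L_j$, \eqref{eq:lag} yields $Z(\tau_i)\le3C_0\delta_j$. Lemma \ref{lem:gain}, started at $\tau_i$, now gives
\[
Z(\tau_{i+2^m})\le C_1\big(3C_0e^{-b2^m}+2^{-m}+\theta\big)\delta_j\le\delta_j.
\]
So the test at $\tau_{i+2^m}$ succeeds, which is a contradiction. Hence $N_j\le i+2^m\le\Gamma_mB^n$, which proves \eqref{eq:N}.

If the stage has ended, then $s_{j+1}=\tau_{N_j}$ and $p(s_{j+1})=c_{j+1}$. Lemma \ref{lem:sound} gives $|c_{j+1}-p^\star|\le r_j\le A_j\delta_j$. By \eqref{eq:lag},
\[
Z(s_{j+1})/\delta_{j+1}\le6C_0A_j\,e^{\max\{L_j-bN_j,0\}}.
\]
Taking logarithms proves \eqref{eq:L}.
\end{proof}

We now prove Theorem \ref{thm:main}. Write $S_J:=\sum_{j<J}A_j\ge J$ and $W:=\|w\|_{[0,t]}$.

\emph{Step 1: counting the tests.} Let $l$ be the stage at time $t$, and suppose that $W\le\theta\delta_l$. Then Lemma \ref{lem:stage} applies to every stage $j\le l$. Put $M_j:=\min\{bN_j,L_j\}$. For $j<l$, inequality \eqref{eq:L} reads $M_j\le L_j-L_{j+1}+C_3A_j$. Together with $M_l\le L_l$, this telescopes to
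\[
\sum_{j\le l}M_j\le L_0+C_3S_l,
\]
where $L_0\le\ln^+(2R)$. Also, $N_j\le C_3A_j+(C_3+1/b)M_j$. This is trivial if $M_j=bN_j$, and follows from \eqref{eq:N} if $M_j=L_j$. Consequently, for some constant $C_4\ge(\ln2)/\rho$,
\[
t<\bar T\Big(1+\sum_{j\le l}N_j\Big)\le C_4S_{l+1}.
\]
Therefore, if $t\ge C_4S_J$, then either $l\ge J$ or $W>\theta\delta_l$. In both cases
\begin{equation}\label{eq:delta}
\delta(t)\le\max\{2^{-J},W/\theta\}.
\end{equation}
By Lemma \ref{lem:sound}, for all $t\ge C_4S_J$,
\begin{equation}\label{eq:centre}
|c(t)-p^\star|\le\omega\big(C_2\theta^{-1}\max\{2^{-J},W\}\big).
\end{equation}

\emph{Step 2: the state estimate.} Let $t\ge2C_4S_J$. Then the bound \eqref{eq:centre} holds throughout $[t/2,t]$, and $e^{-\rho t/2}\le2^{-J}$. Apply Lemma \ref{lem:gain} to $\hat x$ on this interval. Using $|\hat x-x|\le2R$ and $\omega(s)\ge s$, we obtain
\begin{equation}\label{eq:E1}
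E(t)\le C'\omega\big(C'\max\{2^{-J},W\}\big).
\end{equation}

\emph{Step 3: the initial error.} Until the first failed test, $p=c=c(0)$. If that test occurs at a time $t'\le t$, Lemma \ref{lem:gain} gives
\[
\delta(t')<\sqrt{\mu(t')}\le C_1(E(0)+W).
\]
Since $\delta$ never increases, Lemma \ref{lem:sound} shows that $|c-p^\star|\le\omega(C'\max\{E(0),W\})$ on all of $[0,t]$. This bound is immediate if no test has failed. Applying Lemma \ref{lem:gain} to $\hat x$ on $[0,t]$ yields
\begin{equation}\label{eq:E2}
E(t)\le C'\omega\big(C'\max\{E(0),W\}\big).
\end{equation}
Take $C$ large enough, in particular $C\ge\max\{C_2,2C_4\}$, so that $T_J^\star\ge2C_4S_J$. The smaller of the bounds \eqref{eq:E1} and \eqref{eq:E2} gives (i).

\emph{Step 4: one observer.} Let $w=0$. Since $\sqrt{\mu(s_j)}\le2\delta_j$, we have $Z(s_j)\le2R+2$ and thus $L_j\le C'(j+1)$. By Lemma \ref{lem:path} and \eqref{eq:N}, throughout stage $j$,
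\begin{align*}
|p-p^\star|&\le r_j+8\delta_j\big(C_3(A_j+L_j)\big)^{1/n}\\
&\le C'\big(r_j+(j+1)2^{-j}\big).
\end{align*}
The last expression is non-increasing in $j$. If $t\ge2C_4S_J$, then by \eqref{eq:delta} only stages $j\ge J$ meet $[t/2,t]$. Lemma \ref{lem:gain} on this interval, applied as in Step 2, gives $E_1(t)\le C'(r_J+(J+1)2^{-J})$. Here $Z(t/2)$ is bounded because $\tilde y$, and hence $\mu$, is bounded. Since $2^{-J}\le r_J$, enlarging $C$ proves (ii). \hfill$\Box$

\begin{rem}
Suppose that \eqref{eq:lyap} also holds for the disturbed error dynamics, with a term $\gamma_w(|w|)$, $\gamma_w\in\mathcal K$, added on the right. A condition of this kind is assumed in \cite{meijer}. Then the actual solutions satisfy \eqref{eq:nom} between updates, with a larger $g$, and Lemma \ref{lem:bound} needs no comparison step. In this case $\bar w$ in Theorem \ref{thm:main} can be prescribed arbitrarily, with $R$ and $C$ depending on it. \hfill$\Box$
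\end{rem}

\subsection{Past disturbances and slowly varying parameters}
The bound in Theorem \ref{thm:main} involves the whole history of $w$. Restarts remove this dependence. Select instants $0=\sigma_0<\sigma_1<\cdots$ among the $t_k$. At $\sigma_l$, $l\ge1$, perform the test, set $\hat p\leftarrow c$, and reset $i$, $j$ and $\mu$ to zero. Between restarts, keep $\hat p$ constant. We now allow $p^\star(t)\in\Theta$ to vary with Lipschitz constant $\nu\ge0$, and define $E(t)$ using $p^\star(t)$.

\begin{thm}\label{thm:restart}
Let Assumptions \ref{a1}--\ref{a3} hold for constant parameters, and let $\lambda,T_d,\Delta>0$. There are $R,\bar w,C$, with $\omega$ and $T_J^\star$ defined as in Theorem \ref{thm:main}, such that the following holds under \eqref{eq:adm} and $\nu\le\bar w$. If $\sigma_{l+1}-\sigma_l$ and $\sigma_{l+2}-\sigma_{l+1}$ are both at least $T_J^\star$, then for $t\in[\sigma_{l+2},\sigma_{l+3})$,
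\[
E(t)\le C\omega\big(C\max\{2^{-J},\|w\|_{[\sigma_l,t]},\nu(t-\sigma_l)\}\big).
\]
\hfill$\Box$
\end{thm}
\begin{proof}
For any $\bar p\in\Theta$, the pair $(x,y)$ solves \eqref{eq:plant} with the constant parameter $\bar p$ and a disturbance $w'$ satisfying
\[
|w'(\tau)|\le|w(\tau)|+\ell\,|p^\star(\tau)-\bar p|,
\]
where $\ell$ is a Lipschitz constant of $f$ and $h$. Take $\bar p=p^\star(t_k)$ on $[t_k,t_{k+1}]$. The proof of Lemma \ref{lem:bound} then applies once $\bar w$ is divided by $1+\ell\bar T$.

Now fix $t$ and take $\bar p=p^\star(t)$. Then $\|w'\|\le1+2\ell$, and $|w'|\le\|w\|_{[\sigma_l,t]}+\ell\nu(t-\sigma_l)$ on $[\sigma_l,t]$. Apart from the bounds on $u$ and $x$, the derivation of \eqref{eq:centre} used only the conclusions of Lemma \ref{lem:bound}, a fixed bound on the disturbance, and zero initial values of $i,j,\mu$. It thus applies with $\sigma_l$ or $\sigma_{l+1}$ as the initial time. This bounds the error of both values taken by $\hat p$ on $[\sigma_{l+1},t]$. That interval has length at least $T_J^\star\ge J(\ln2)/\rho$, and Lemma \ref{lem:gain} for $\hat x$ concludes the proof as in Step 2.
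\end{proof}

If $\nu=0$ and the gaps between restarts tend to infinity, we obtain, still without tuning,
\[
\limsup_{t\to\infty}E(t)\le C\omega\big(C\limsup_{t\to\infty}|w(t)|\big).
\]
For tracking, fix $H\ge1$ and let $\sigma_{l+1}$ be the first update instant after $\sigma_l+H$. With excitation of order $1$, the ultimate error is then $O(e^{-\bar\rho H}+\nu H+\limsup|w|)$ for some $\bar\rho>0$. Here $H$ has to be tuned to the drift, but two observers suffice for every accuracy, in contrast to \cite{cuevas}.

\section{Lower bounds: a family of examples}\label{sec:lower}
A \emph{black-box supervisor} is a deterministic causal rule that starts, stops and initialises copies of \eqref{eq:obs} and assigns piecewise constant samples to them, finitely many in bounded time. Its decisions and estimates depend on the system only through $u$, $y$ and the states and outputs of the copies. The schemes of \cite{chong15,chong17} and of this paper are of this type.

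Fix $q\ge1$, and let $\psi(p)$ have components $\mathrm{sign}(p_k)|p_k|^q$. The map $\psi$ is $C^1$ and satisfies $|\psi(p)-\psi(p')|\ge2^{1-q}|p-p'|^q$. Fix a $C^1$ function $\varphi:\mathbb R^n\to[0,1]$ with $\varphi(0)=1$ and $\varphi(p)=0$ for $|p|\ge1$. For $u\in\mathbb R$, $z\in\Theta$ and $d,\varrho\in(0,1]$, define
\begin{align*}
G_0(p,u)&:=(u,\psi(p)),\\
G_{z,d,\varrho}(p,u)&:=G_0(p,u)-\varphi\big((p-z)/\varrho\big)\,(d,\psi(z)).
\end{align*}
Note that $G_{z,d,\varrho}(z,d)=0$, and that $G_{z,d,\varrho}=G_0$ when $|p-z|\ge\varrho$. For $G$ equal to one of these maps, consider the plant and observer
\begin{equation}\label{eq:ex}
\dot x=-x+G(p^\star,u),\quad y=x+w_y,\quad\dot\xi=-\xi+G(p,u).
\end{equation}
Let $\mathcal F_q$ be the family of these systems with $G=G_{z,d,d}$ and $|z|^q\le d$.

\begin{lem}\label{lem:ex}
Each system \eqref{eq:ex} satisfies Assumptions \ref{a1}--\ref{a3} for all piecewise continuous inputs, with excitation of order $q$. The data of these assumptions, and the local bounds and Lipschitz constants, are uniform over $\mathcal F_q$. \hfill$\Box$
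\end{lem}
\begin{proof}
Assumption \ref{a1} is clear. The vector $Y:=G(p,u)-G(p^\star,u)$ does not depend on $u$, and $\tilde x=\xi-x$ obeys $\dot{\tilde x}=-\tilde x+Y$. With $V=\tilde x^T\tilde x$ we get $\dot V\le-V+Y^TY$. Assumption \ref{a2} follows because $G$ is Lipschitz on $\Theta$.

For nominal solutions, $\tilde y(t)=Y+e^{-t}(\tilde x(0)-Y)$. Considering the largest component of $Y$, we see that the integral of $|\tilde y|^2$ over any unit interval is at least $a_0|Y|^2$, where
\[
a_0:=\min_{a\in\mathbb R}\int_0^1(1+ae^{-\tau})^2d\tau>0 .
\]
For $G=G_{z,d,\varrho}$, write $Y=(Y_1,Y')$ with $Y_1$ scalar. Then $\psi(p)-\psi(p^\star)=Y'-Y_1\psi(z)/d$, so
\[
2^{1-q}|p-p^\star|^q\le\big(1+|z|^q/d\big)|Y|.
\]
For $G_0$ the same holds without the term $|z|^q/d$. This proves Assumption \ref{a3} with order $q$. In $\mathcal F_q$ we have $|z|^q/d\le1$, and the bump has height $d$ and radius $d$, which gives the uniformity.
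\end{proof}

\begin{thm}\label{thm:lower}
The following statements hold for the systems \eqref{eq:ex} with $\|u\|\le1$.
\begin{enumerate}[(a)]
\item Let $q>1$, $0<\varepsilon\le1/4$ and $T>0$. Suppose that a black-box supervisor guarantees $|\hat p(T)-p^\star|\le\varepsilon$ on all of $\mathcal F_q$ when $x(0)=0$ and $w=0$. Then in some such run it uses at least $\lfloor(4\varepsilon)^{1-q}/4\rfloor^n$ distinct samples by time $T$.
\item Let $q\ge1$, $G=G_0$ and $0<W\le1$. Every deterministic estimator based on $u$ and $y$, even one that knows the model, has a run with $\|w\|\le W$ and $\limsup_{t\to\infty}|\hat p-p^\star|\ge W^{1/q}/2$.
\item Let $q=1$. Consider a black-box supervisor that runs one observer, never reinitialises it, and holds each sample for at least a fixed time $T_d>0$. Suppose that $\xi-x\to0$ for every system \eqref{eq:ex} when $w=0$. Then for $G=G_0$ there is no $\gamma\in\mathcal K$ such that $\limsup_{t\to\infty}|\xi-x|\le\gamma(\|w\|)$ in all runs with $|x(0)|\le1$ and sufficiently small $\|w\|$. \hfill$\Box$
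\end{enumerate}
\end{thm}
\begin{proof}
(a) Let $\eta=4\varepsilon$, $d=\eta^q$ and $M=\lfloor\eta/(4d)\rfloor^n$. We may assume that $M\ge1$. The set $Q:=2d\mathbb Z^n\cap[\eta/2,\eta]^n$ has at least $M$ points, and the open cubes of radius $d$ around them are disjoint. The same is true of $-Q$. For $z\in Q\cup(-Q)$, take the system in $\mathcal F_q$ with $G=G_{z,d,d}$, $p^\star=z$ and $u\equiv d$. It has $x\equiv y\equiv0$.

Suppose that fewer than $M$ samples are used in each of these runs. Consider a reference run in which $u\equiv d$, $y\equiv0$ and the copies are driven by $G_0$. Choose $z\in Q$ and $z'\in-Q$ whose cubes avoid its first $M-1$ distinct samples, or all its samples if there are fewer. The runs for $z$ and $z'$ agree with the reference run until an $M$th sample is requested. By hypothesis, this does not happen by time $T$. The two runs therefore return the same $\hat p(T)$, although $|z-z'|\ge\eta>2\varepsilon$. This is a contradiction.

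(b) Let $u\equiv0$. One run has $p^\star=0$, $x\equiv0$ and $w=0$. Another has $p^\star=(W^{1/q},0,\dots,0)$, $x\equiv(0,\psi(p^\star))$ and $w_y=-x$. Both have $y\equiv0$, so they produce the same estimate. The claim follows from the triangle inequality.

(c) Suppose that $\gamma$ exists. Take $d>0$ small, with $4\gamma(d)/(1-e^{-T_d})\le1/4$. Consider the run with $G=G_0$, $p^\star=0$, $u\equiv d$, $x\equiv(d,0)$ and $w_y=-x$, so that $y\equiv0$. Write $\xi=(\xi_1,\xi')$. Then $\xi_1\to d$, and eventually $|\xi'|\le2\gamma(d)$. A sample $p$ introduced at time $t$ satisfies
\[
(1-e^{-T_d})p=\xi'(t+T_d)-e^{-T_d}\xi'(t).
\]
Hence all but finitely many samples lie in $[-1/4,1/4]^n$. We can thus choose $z\in\Theta$ and $\varrho\in(0,1]$ such that no sample is within distance $\varrho$ of $z$.

Now take $G=G_{z,d,\varrho}$, $p^\star=z$, $u\equiv d$, $x\equiv0$ and $w=0$. The supervisor receives the same data as before, so $\xi_1\to d\ne0$. This contradicts $\xi-x\to0$.
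\end{proof}

Our policy uses at most $1+t/T_d$ samples by time $t$. By Corollary \ref{cor:rate} and Lemma \ref{lem:ex}, for $q>1$ and $w=0$ it reaches accuracy $\varepsilon$ on $\mathcal F_q$ with $O(\varepsilon^{-n(q-1)})$ samples. This matches (a) up to a factor independent of $\varepsilon$. Part (b) shows that the exponent $1/q$ of the disturbance in Corollary \ref{cor:rate} is sharp. Part (c) shows that, within the stated class of supervisors, a single observer cannot be both exact and robust.

For $q=1$, the state error cannot in general decay faster than exponentially. To see this, append an unmeasured state $\dot x_0=-x_0$ to \eqref{eq:ex}.

\section{Conclusions and future work}\label{sec:conc}
Under the assumptions of \cite{chong17}, the error margin, the growing bank of observers and the lower bound on the sampling interval can all be removed. One observer gives exact convergence, and two add robustness to small disturbances. Convergence is exponential for excitation of order $1$. For higher orders, the number of samples has the optimal dependence on the accuracy among black-box supervisors.

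The constants in our bounds are conservative, and grow at least exponentially with $n$ and with $T_f/T_d$. We have made no numerical comparison, and a large parallel bank may be faster at moderate accuracy. It remains to reduce these constants, and to choose the restart period automatically when the parameters drift.

\end{document}
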